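# Time-free minimum-fuel ascent above an altitude floor: the exact solution, and when it must dive

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum-fuel flight of a launcher upper stage is solved globally, over all thrust profiles. The stage flies in vacuum in an inverse-square field and must stay above an altitude floor. The thrust is unbounded, restarts are allowed, and the flight time and the orientation of the targeted ellipse are free. For every initial state above the floor, the least velocity increment is given by an explicit minimization over one velocity vector. At most four impulses achieve it, possibly as a limit through infinity.

For a non-vertical sub-orbital state, either falling or rising with negative energy, one scalar unknown remains and yields a closed-loop thrust direction. If such a rising stage must raise its apogee, its flight path angle is below an explicit threshold, and the targeted perigee is above the floor, then every nearly optimal trajectory dives close to the floor. Four impulses are necessary on an open set of data. For rising states with a unique, nonzero and sub-escape optimal first impulse, and a targeted perigee within nine floor radii, the loss due to a large thrust bound is found to first order. Two cases targeting a geostationary transfer orbit are worked out.

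## 1. Introduction

An upper stage is usually released on an arc that would fall back into the atmosphere. Before choosing its engine, the designer needs to know the least fuel with which any engine could reach the orbit from that state, and which thrust profile achieves it.

Numerical methods treat a given vehicle, with realistic path constraints if needed [13,14]. Multi-impulse trajectories are computed from Lawden's primer vector conditions [3,4,12,15]. These conditions are only necessary, so they do not exclude a better trajectory of a different shape.

Global analytical solutions are known between orbits when the time is free [9,10]. Between coplanar ellipses of free orientation, the optimum is of Hohmann type or bi-parabolic [5,6]. Vinh and Marchal [7] treat targets that are curves in the perigee–apogee plane. Busemann and Vinh [8] treat de-orbiting to prescribed entry conditions, which after time reversal is a start from the floor itself.

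The reduction to perigee and apogee supposes that every usable point of the current orbit can be reached by waiting. This fails for a stage released above the floor on a sub-orbital arc. The lower part of its rising leg is already behind it, and on the falling leg so is its apogee.

Cerf [1,2] posed the problem of optimizing the thrust profile from such a state, using constant, linear and bilevel profiles. He proposed a closed-loop thrust direction and a performance estimate, argued that a perigee injection is reached downwards, and left open the case of an initial coast. His derivation imposes stationarity with respect to the profile parameters on every final portion of the flight. Optimality within a parametric family does not imply this, and those results are not used here.

The present paper allows every thrust profile and imposes an altitude floor, with free flight time and free orientation of the target. The exact minimum is found for every initial state above the floor (Theorem 1). From non-vertical sub-orbital states, falling or rising with negative energy, it reduces to a scalar minimization that also decides whether to coast first (Theorem 2). Explicit conditions force a dive to the floor and force four impulses, whereas two finite impulses suffice between ellipses (Theorem 3). Under a uniqueness assumption and mild further conditions, the first-order cost of a thrust bound follows (Theorem 4). To our knowledge this global solution is new. The classical orbit-to-orbit facts that it needs are reproved briefly.

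The analysis occupies §2, where each theorem closes the derivation that proves it. Numerical cases are given in §3.

## 2. Theoretical Analysis

A candidate cost is built from one free impulse followed by impulses at apsides. It is then shown that neither thrusting nor coasting can improve on it.

### 2.1 Optimal Control Problem

The motion and the final mass are given by

$$\ddot{\vec r}=-\frac{\mu}{r^3}\vec r+\vec a,\qquad m_f=m_0e^{-\Delta V/v_e},\qquad \Delta V=\int|\vec a|\,dt. \tag{1}$$

Here $v_e$ is the exhaust velocity. The thrust acceleration $\vec a$ is any integrable function, plus finitely many impulses at distinct dates.

The problem is to minimize $\Delta V$ from a given state with $r>R$, under the constraint $r(t)\ge R$. The final orbit must have perigee and apogee radii $p_f$ and $q_f$, with $0<R\le p_f\le q_f<\infty$. The final date and the orientation are free. Competing trajectories may leave the initial plane. The plans constructed below stay in it, so the results also hold for a coplanar target.

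The state is reduced to $r$ and $v=(w,u)$, where $w\ge0$ is the horizontal speed and $u$ the radial velocity. An impulse changes $v$ by at most its own modulus. On a coast,

$$\dot r=u,\qquad \dot w=-\frac{uw}{r},\qquad \dot u=\frac{w^2}{r}-g,\qquad g=\frac{\mu}{r^2}. \tag{2}$$

The following notation is used.

- $i=(1,0)$ is the horizontal unit vector and $\gamma$ is the flight path angle.
- $E=|v|^2/2-\mu/r$ is the energy and $h=rw$ is the angular momentum.
- $p$ and $q$ are the perigee and apogee radii, with $q=\infty$ if $E\ge0$.
- A state is *orbital* if $p\ge R$, *grazing* if $p=R$, and *sub-orbital* if $p<R$.

Costs are extended evenly to $w<0$. For $r>R$, a state is orbital exactly when

$$\left(\frac{r^2}{R^2}-1\right)w^2\ge u^2+2\mu\left(\frac1R-\frac1r\right). \tag{3}$$

At fixed $r$, the velocities whose orbit has an apside at radius $\rho$ form a conic $C_\rho$. It is parametrized by the signed speed $c$ at that apside:

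$$w=\frac{\rho c}{r},\qquad u^2=\left(1-\frac{\rho^2}{r^2}\right)c^2+2\mu\left(\frac1r-\frac1\rho\right). \tag{4}$$

If $u\ne0$, any vector $e$ of the velocity plane can be written $e=\nu_1v+\nu_2ri$. To the pair $(v,e)$ is attached the function

$$Q(\rho)=2\nu_1^2\left(E+\frac\mu\rho\right)+2\nu_1\nu_2h+\nu_2^2\rho^2, \tag{5}$$

which is the squared modulus of the primer vector [3,6]. It is strictly convex if $e\neq0$. Along $C_\rho$ we have $dE=c\,dc$ and $dh=\rho\,dc$. Therefore

$$Q(r)=|e|^2,\qquad Q(\rho)=\left(e\cdot\frac{dv}{dc}\right)^2\ \text{ if $\rho$ is an apside of the orbit of $v$.} \tag{6}$$

### 2.2 Transfers Between Orbits

On the orbit with apsides $x$ and $y$, the speed at $x$ is

$$s(x,y)=\sqrt{\frac{2\mu y}{x(x+y)}},\qquad s(x,\infty)=\sqrt{\frac{2\mu}x},\qquad s(\infty,x)=0.$$

For $x\le y$, put $z=z(x,y)=\sqrt{x/(x+y)}$ and $\kappa=\sqrt{\mu/(2y^3)}$. Then

$$\alpha(x,y):=\partial_y s(x,y)=\kappa(z-z^3),\qquad \beta(x,y):=-\partial_y s(y,x)=\kappa(2z-z^3). \tag{7}$$

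Since $z^2\le1/2$, both $\beta-\alpha=\kappa z$ and $\beta+\alpha=\kappa(3z-2z^3)$ increase strictly with $x$. Hence

$$|\alpha(x',y)-\alpha(x,y)|<\beta(x',y)-\beta(x,y)\qquad\text{for }x<x'\le y. \tag{8}$$

From the orbit $(p,q)$, one can raise the apogee to $y\ge\max(q,q_f)$, move the perigee to $p_f$, and lower the apogee to $q_f$. The three tangential impulses cost

$$H_y(p,q)=s(p,y)-s(p,q)+G(y),\qquad G(y)=|s(y,p_f)-s(y,p)|+s(p_f,y)-s(p_f,q_f).$$

Let $H(p,q)$ be the minimum of $H_y$ over $\max(q,q_f)\le y\le\infty$. Then $H(p_f,q_f)=0$, and $H(p,\infty)$ equals the constant $b=s(p_f,\infty)-s(p_f,q_f)$. Four properties are needed.

**(a)** $|H(p,q')-H(p,q)|\le s(p,q')-s(p,q)$ for $q<q'$.

Every $y$ allowed for $q'$ is allowed for $q$, which bounds $H(p,q)-H(p,q')$. For the other direction, let $y$ be optimal for $q$. If $y\ge q'$, then $H(p,q')\le H(p,q)$. If $y<q'$, Eq. (8) gives
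$$G'=\alpha(p_f,\cdot)-|\beta(p_f,\cdot)-\beta(p,\cdot)|\le\alpha(p,\cdot).$$
Thus $H(p,q')\le G(q')\le G(y)+s(p,q')-s(p,y)\le H(p,q)+s(p,q')-s(p,q)$.

**(b)** $|H(p',q)-H(p,q)|\le s(q,p')-s(q,p)$ for $p<p'\le q$, strictly if $q<q_f$.

Indeed, Eq. (8) gives for each $y$
$$|H_y(p',q)-H_y(p,q)|\le\int_q^y\big[\beta(p',\cdot)-\beta(p,\cdot)\big]+s(y,p')-s(y,p)=s(q,p')-s(q,p),$$
strictly if $y>q$. It suffices to take $y$ optimal for the orbit with the smaller $H$.

**(c)** The minimum is attained at $y=\max(q,q_f)$ or at $y=\infty$. The first case holds if $p$ and $p_f$ are within a factor 9 of each other.

Write $p_1\le p_2$ for these two perigees and $z_j=z(p_j,y)$. Then $\partial_yH_y=\kappa(3z_1-2z_1^3-z_2)$. Comparing squares shows that this has the sign of
$$9p_1-p_2+\frac{6p_1(p_1+p_2)}{y}+\frac{p_1^2(p_1+3p_2)}{y^2},$$
which decreases with $y$.

**(d)** At fixed $r>R$, $H$ is 1-Lipschitz in $v$ on the set $\mathcal O=\{w>0,\ p\ge R,\ E\le0\}$.

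This set is convex by Eq. (3). By (a) and (b), $H$ is continuous on it and locally Lipschitz at interior points with $u\ne0$. At such a point where $H$ is differentiable, take $e=\nabla_vH$. Properties (a), (b) and Eq. (6) give $Q(p)\le1$ and $Q(q)\le1$, so $|e|^2=Q(r)\le1$ by convexity. The bound thus holds on each half $\pm u>0$, and on $\mathcal O$ by continuity.

### 2.3 Minimum Cost

Define

$$U(r,v)=\begin{cases}
H(p,q)&\text{if }p\ge R,\ E\le0,\\
s(q,R)-s(q,p)+H(R,q)&\text{if }p<R,\ E\le0,\ u\ge0,\\
|h|/p-s(p,\infty)+b&\text{if }p\ge R,\ E>0,\ u\le0,\\
+\infty&\text{otherwise.}
\end{cases} \tag{9}$$

Each finite line is the cost of a flight plan. In the second, the stage coasts to its apogee and raises its perigee to the floor. In the third, it coasts to its perigee and brakes to the escape speed. Both then follow §2.2.

The candidate minimum allows one arbitrary impulse beforehand:

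$$V(r,v)=\min_{v'}\ \big\{\,|v'-v|+U(r,v')\,\big\}. \tag{10}$$

The set where $U$ is finite is closed in $(R,r,v)$, and $U$ is continuous and nonnegative on it. The minimum is therefore attained, and $V$ is lower semicontinuous in $(R,r,v)$. Moreover $V\le U$, and $V$ is 1-Lipschitz in $v$.

A velocity $v'$ attaining Eq. (10) is called a *minimizer*, and primes on $w,u,E,h,p,q$ refer to it. By symmetry only $w'\ge0$ need be considered. If $v'\ne v$, put $d=|v'-v|$ and $e=(v'-v)/d$. If also $u'\neq0$, let $Q$ be attached to $(v',e)$, so that $Q(r)=1$. The radius satisfies $r>R$ in Steps 1 to 3.

**Step 1. Minimizers $v'\ne v$ with $u'\ne0$.**

Suppose that $U$ is finite and 1-Lipschitz in $c$ along $C_\rho$ on both sides of $v'$. Minimality then forces $|e\cdot dv'/dc|\le1$, that is $Q(\rho)\le1$. With (a), (b) and Eq. (9), this gives

$$\begin{aligned}
Q(q')&\le1&&\text{if $E'<0$, and either $u'>0$ or $p'>R$,}\\
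Q(p')&\le1&&\text{if $p'\ge R$, and either $u'<0$ or $E'<0$.}
\end{aligned} \tag{11}$$

Three cases arise.

- If $u'>0$ and $E'<0$, then $Q(q')\le Q(r)$ with $q'>r$. Strict convexity gives $Q'(r)<0$.
- If $u'>0$ and $E'=0$, then $U=b$ along the escape circle near $v'$. So $e$ is parallel to $v'$, $\nu_2=0$ and $Q'(r)<0$.
- If $u'<0$, then $v'$ is orbital and $Q(p')\le Q(r)$ with $p'<r$. So $Q'(r)>0$.

In all cases,

$$\lambda:=-\tfrac12u'Q'(r)=u'(\nu_1^2g-\nu_2^2r)>0. \tag{12}$$

**Step 2. Minimizers $v'\ne v$ with $u'=0$.**

On the horizontal axis, $U$ is finite and 1-Lipschitz by (a), (b) and Eq. (9). So if $u=0$, then $v$ itself is also a minimizer.

Suppose now $u\ne0$. On the half-axis $w'\ge0$, $U$ has slope $-1$ below $s(r,R)$ and slope $+1$ above $s(r,\infty)$. The distance to $v$ has slope of modulus less than 1. Therefore $s(r,R)\le w'\le s(r,\infty)$.

At the two endpoints, the curve $C_R$ and the escape circle respectively have a vertical tangent. Moving along them towards the side of $v$ reduces the distance at first order, and changes $U$ at most at second order. The endpoints are thus excluded, and $v'$ is interior to $\mathcal O$.

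By (d), the points of the segment $[v,v')$ close to $v'$ are then minimizers too. They are orbital and have nonzero radial velocity.

**Step 3. Coasting never decreases $V$.**

Consider a coast with $r>R$, and a date $t_1$ after its start. Suppose first that at $t_1$ there is a minimizer $v'\ne v$ with $u'\ne0$.

Keep $E'$ and $h'$ fixed, and let $v'(t)$ be the velocity on that orbit at radius $r(t)$, with the same sign of $u'$. Then $U(r(t),v'(t))$ is constant near $t_1$. Using Eq. (2) and $v=v'-de$, we find at $t_1$
$$e\cdot\dot v'=-u(\nu_1g+\nu_2w'),\qquad e\cdot\dot v=-u'(\nu_1g+\nu_2w).$$
Substituting $u=(1-d\nu_1)u'$ and $w=w'-d(\nu_1w'+\nu_2r)$ gives

$$\frac{d}{dt}|v'(t)-v(t)|=\lambda d>0. \tag{13}$$

This is a form of the Lion–Handelsman formula [4]. It shows that $V$ is strictly smaller just before $t_1$ than at $t_1$.

If there is no such minimizer, Step 2 shows that $V=U<\infty$ at $t_1$. In each finite case of Eq. (9), $U$ is constant on the coast just before $t_1$. This includes $u=0$, which is an apogee in the second case and a perigee in the third. Since $V\le U$, the value of $V$ just before $t_1$ is no larger than at $t_1$.

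By lower semicontinuity, $V$ has an earliest minimum on any compact piece of the coast. The two cases show that it lies at the start of the piece. Hence $V$ is nondecreasing along the coast.

**Step 4. Lower bound.**

Take a purely impulsive trajectory that stays strictly above the floor. Step 3 and the Lipschitz property give

$$V(\text{initial state})\le\Delta V+U(\text{final state}). \tag{14}$$

Now take any admissible trajectory and a lower floor $R'<R$. Divide the flight into short intervals, and replace the integrable thrust on each by one impulse equal to its vector integral. The cost does not increase. As the intervals shrink, the states converge uniformly by Gronwall's lemma, so the approximations eventually stay strictly above $R'$.

Eq. (14) applies to them with the floor $R'$, and its last term tends to $H(p_f,q_f)=0$. Letting $R'$ increase to $R$ and using lower semicontinuity gives $V\le\Delta V$.

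**Step 5. Attainment.**

The plan attached to a minimizer respects the floor and costs $V$. It uses the initial impulse, the apsidal impulse of Eq. (9), and by (c) at most two more.

If $E'\ge0$, or if $y=\infty$ in $H$, the plan passes through infinity. It is then a limit of admissible plans with a large finite apogee, where one further impulse of vanishing size is applied.

Impulses can be replaced by finite burns. Let $\varphi$ be the longitude, and let a tangential impulse at an apside make $\dot\varphi$ jump by $j$ at a date $t_j>0$. Keep $r(t)$ unchanged and add to $\varphi$ the function

$$j\,\frac{(\varepsilon-|t-t_j|)_+^2}{4\varepsilon}. \tag{15}$$

The new path is $C^1$ at $t_j$ and respects the floor. On the window $|t-t_j|<\varepsilon$, it needs a horizontal acceleration $j\,r(t_j)/(2\varepsilon)+O(\varepsilon)$ and a radial acceleration $O(j)$. Its cost exceeds that of the impulse by $O(\varepsilon^2)$.

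For an initial impulse $\vec\Delta$, subtract $\chi(t)\vec\Delta$ from the position. Here $\chi=t-t^2/(2\varepsilon)$ on $[0,\varepsilon]$, after which $\chi$ returns smoothly to zero in a fixed short time with $\ddot\chi=O(\varepsilon)$. The extra cost is $O(\varepsilon)$, and the floor is respected because $r>R$ initially.

> **Theorem 1.** For the problem of §2.1 and every initial state with $r>R$, the infimum of $\Delta V$ over all thrust profiles is the function $V$ of Eqs. (9) and (10). It is achieved by at most four impulses, possibly as a limit through infinity. Except for an impulse at the initial date, they are all tangential and located at apsides. The infimum is unchanged if only bounded thrust histories are allowed, with no common bound.

### 2.4 Thrust Direction

The minimizers are now located for a sub-orbital state with $r>R$ and $w>0$. Such a state is called *rising* if $u\ge0$ and $E<0$, and *falling* if $u<0$.

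For $r<y\le\infty$, put $\xi=r/y$ and $f=s(y,r)$. By Eq. (4), $C_y$ is an ellipse with semi-major axis $s(r,y)$, eccentricity $\xi$ and foci $\pm fi$. For $y=\infty$ it is the escape circle. On it the apogee speed is $\xi w'$, and

$$|v'\pm fi|=s(r,y)\pm\xi w'. \tag{16}$$

Write $z=z(r,y)$ and $\zeta=z(R,y)$, with $\zeta/z=\sqrt{R/r}$ at $y=\infty$. A point of $C_y$ with $w'\geq0$ is sub-orbital exactly when $\ell:=w'/s(r,y)<\zeta/z$.

Let $v'\ne v$ be a minimizer with $u'>0$ and apogee $y$. If $y<\infty$, it is sub-orbital. Otherwise both lines of Eq. (11) would hold, contradicting $Q(r)=1$ and strict convexity.

So in all cases $U$ equals a constant minus $\xi w'$ along $C_y$ near $v'$. Minimality makes $e-\xi i$ normal to the ellipse. Exactly two unit vectors have this property, and by Eq. (16) they are

$$e_+=\frac{v'+fi}{|v'+fi|}\ \ \text{(outwards)},\qquad e_-=\frac{fi-v'}{|fi-v'|}\ \ \text{(inwards)}. \tag{17}$$

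**Rising state: the direction $e_-$ is excluded.**

If $e=e_-$, then $v$ lies outside $C_y$, so $y<q<\infty$. Vary $y$ while still aiming at the focus $fi$. By Eq. (16) the total cost is
$$|v-fi|-s(r,y)+s(y,R)+H(R,y).$$
Let $\psi$ be the angle between $v'-fi$ and $i$. By (a) and Eq. (7), the upper right derivative of this cost in $y$ is at most
$$\kappa\big[z-\zeta-(1-\cos\psi)\,z(2-z^2)\big].$$
Eq. (16) gives
$$1-\cos\psi=\frac{(1+\xi)(1-\ell)}{1-\xi\ell}\ge1-\ell>1-\frac\zeta z.$$
The derivative is negative, which contradicts minimality.

Thus $e=e_+$. Since $u\ge0$ and $w>0$, the point $v$ lies strictly between $-fi$ and $v'$. In particular $u>0$ and $y>q$.

The minimizer is sub-orbital for $y=\infty$ as well. Otherwise, lowering the perigee speed $c$ along $C_{p'}$ would shorten the impulse at the rate $c/|v'|>1$, and increase $U$ at a rate of at most 1.

**Rising state: the other positions are excluded.**

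- If $E'>0$, the segment $[v,v']$ crosses the escape circle. The crossing point, reflected to $u\ge0$ if necessary, is closer to $v$ and has a smaller $U$.
- If $E'\le0$ and $u'<0$, the reflection of $v'$ would be an orbital minimizer with positive radial velocity. This was just excluded.
- If $u'=0<u$, Step 2 produces such a minimizer too.

For $y>q$, let $v_y$ be the point where the half-line from $-fi$ through $v$ meets $C_y$, and put $v_q=v$. If $u>0$, every minimizer is a sub-orbital $v_y$. If $u=0$, every minimizer is horizontal and $v$ is one of them.

By Eq. (16), the total cost of a sub-orbital $v_y$ and the pitch angle of the impulse are

$$F(y)=s(r,y)-\sqrt{u^2+\big(w+s(y,r)\big)^2}+s(y,R)+H(R,y), \tag{18}$$

$$\tan\theta(y)=\frac{u}{w+s(y,r)}. \tag{19}$$

In particular $F(q)=U(r,v)$.

**Rising state: no constraint on $y$ is needed.**

The function $F$ is continuous on $[q,\infty]$ and locally Lipschitz. By (a), $\partial_yH(R,y)\ge-\alpha(R,y)$ almost everywhere, and equality holds for $y<q_f$ by the definition of $H$. Therefore

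$$F'(y)\ge\beta(r,y)\,\big[k(y)-(1-\cos\theta(y))\big],\quad\text{with equality for }y<q_f, \tag{20}$$

$$k(y)=\left(1-\frac\zeta z\right)\frac{3-2z^2-2z\zeta-2\zeta^2}{2-z^2}. \tag{21}$$

Suppose that $y>q$ and that $v_y$ is orbital, so $\ell\ge\zeta/z$. Since $z^2<1/2$,
$$1-\cos\theta=\frac{(1-\xi)(1-\ell)}{1+\xi\ell}\le\left(1-\frac\zeta z\right)\frac{1-2z^2}{1-z^2}<\left(1-\frac\zeta z\right)\frac{3(1-2z^2)}{2-z^2}\le k(y).$$
The bracket in Eq. (20) is continuous up to $y=\infty$. So $F$ increases strictly near such a $y$ and has no minimum there. Every minimum of $F$ is thus a feasible cost, and $V=\min F$.

**Falling state.**

Here $U(r,v)=\infty$, so by Step 2 there is a minimizer with $u'\ne0$. If $u'>0$, the direction $e_-$ would give $u>0$, and the direction $e_+$ with $u<0$ would give $w\le0$. Hence $u'<0$. Suppose that $p'>R$.

- If $E'<0$, both lines of Eq. (11) hold, which is impossible.
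- If $E'=0$, $U$ is constant along the escape circle near $v'$. Then $\nu_2=0$, contradicting Eq. (12).
- If $E'>0$, then $e=-\nabla U$. Now $U-b=\sqrt{2E+2\mu/p}-\sqrt{2\mu/p}=h/p-\sqrt{2\mu/p}$. The first form increases with $h$ at fixed $E$, and the second with $E$ at fixed $h$. So $v=(1+a_1)v'+a_2i$ with $a_1,a_2\ge0$, and $v$ would be orbital by Eq. (3).

The minimizer is therefore grazing.

> **Theorem 2.** Consider a sub-orbital state with $r>R$ and $w>0$.
>
> 1. If $u\ge0$ and $E<0$, then $V=\min_{q\le y\le\infty}F(y)$. For a minimizing $y$, it is optimal to fire at once with the pitch angle of Eq. (19) until the apogee equals $y$, coast to that apogee, raise the perigee to the floor, and finish as in §2.2. If $y=q$, the first impulse is absent. If $y=\infty$, the plan is a limit.
> 2. If $u<0$, then $V$ is the minimum of Eq. (10) over the descending grazing velocities, given by Eq. (4) with $\rho=R$ and $c>s(R,r)$. It is optimal to move at once, by one impulse, onto a grazing orbit.

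In both cases the control depends on the current state and the target through one scalar minimization.

### 2.5 Dive and Injection Conditions

Both factors of $k$ in Eq. (21) are positive and increase with $y$. Indeed $\zeta/z$, $z$ and $\zeta$ decrease with $y$, and the second factor decreases in $z$ and in $\zeta$ for $\zeta\le z\le1/\sqrt2$. Also, $\theta(y)$ is nondecreasing and tends to $\gamma$.

Consider a rising state such that

$$q<q_f\qquad\text{and}\qquad1-\cos\gamma<k(q_f). \tag{22}$$

By Eq. (20), $F$ increases strictly from slightly before $q_f$ onwards. Every minimizing $y$ is thus below $q_f$, so the plan descends to the floor and raises the apogee there. This is the Oberth effect, and Eq. (20) weighs its gain against the cost of flattening the trajectory.

**The dive cannot be avoided.** Let $R<R'<\min(r,p_f)$, and let $F_{R'}$ be Eq. (18) for the floor $R'$. By (b), $F_{R'}\ge F$, strictly for $y<q_f$. Both minima are attained, and all minimizers of $F$ are below $q_f$. Hence $\min F_{R'}>\min F$.

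**Four impulses can be necessary.** Assume in addition

$$R<p_f\le9R\qquad\text{and}\qquad k(q)<1-\cos\theta(q). \tag{23}$$

Then $u>0$ and $F'(q)<0$, so every minimizing $y$ lies in $(q,q_f)$. By (c) the plan has four impulses and a finite duration.

Take any optimal, purely impulsive transfer. By Theorem 1, $V$ equals its remaining cost whenever $r>R$, so $V$ is constant on its coasts. By Steps 2 and 3, at any date after the start of a coast with $r>R$ we have $V=U<\infty$, and every minimizer $v'\ne v$ has $u=u'=0$.

Lower semicontinuity gives $V=U$ at the start of the coast as well, if $r>R$ there. Each impulse above the floor therefore ends at a minimizer. It follows that no sub-orbital coast descends, and that every impulse above the floor after the initial date is tangential at an apside. The sequence is then forced.

1. Initially $V<F(q)=U$. So the first impulse is immediate and leads to a sub-orbital $v_y$ with $q<y<q_f$.
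2. The second impulse is at the apogee $y$, and it must make the state orbital. There $w'+U$ is constant for $0\le w'\le s(y,R)$ and strictly larger beyond, by the strict form of (b). So the new orbit is $(R,y)$.
3. For the same reason, no impulse can leave this orbit at radius $y$. The third impulse is on the floor.
4. Since $p_f>R$, the third impulse does not reach the target, and a fourth is needed.

> **Theorem 3.** Consider a rising sub-orbital state satisfying Eq. (22).
>
> 1. The optimal plan of Theorem 2 descends to the floor and accelerates there. If $p_f=R$, this is the injection: it occurs at the perigee and is reached downwards.
> 2. If $R<R'<\min(r,p_f)$, there is $\delta>0$ such that every admissible trajectory of cost below $V+\delta$ goes below $R'$, whatever its thrust profile.
> 3. If $1-\cos\gamma<k(q)$, the only minimizer of $F$ is $y=q$, and the plan waits for the apogee before the first ignition.
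> 4. If Eq. (23) holds, a four-impulse transfer is optimal, and no purely impulsive transfer with fewer impulses is optimal.

Item 3 follows directly from Eq. (20) and the monotonicity of $k$. Case B of §3 satisfies Eqs. (22) and (23) strictly, so item 4 holds on a nonempty open set of data.

### 2.6 Thrust Level

Let $V_T$ be the infimum of $\Delta V$ when the thrust force is at most $T$. Consider a rising state with $u>0$ and $p_f\le9R$. Assume that $F$ has a unique minimizer $y$, with $q<y<\infty$. Then $v^*=v_y$ is the unique minimizer of Eq. (10).

Here $\nu_1=1/L$ and $\nu_2=f/(rL)$, where $L=|v^*+fi|$. Eqs. (12) and (16) give

$$L=\frac{s(r,y)(1-\xi^2)}{1-\xi\cos\theta},\qquad d=L-|v+fi|,\qquad\lambda=\frac{\sin\theta}{rL}\left(\frac\mu r-f^2\right). \tag{24}$$

At full thrust, an increment $\sigma$ takes the time $t(\sigma)=m_0v_e(1-e^{-\sigma/v_e})/T$. Put $\tau=t(d)$ and $I_0=\int_0^dt(\sigma)\,d\sigma$.

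**Effect of a short burn.** Consider burns of duration $O(\tau)$ starting at the initial date, possibly ending with an impulse. Assume that $S=\int|\vec a|\,dt\to d$ and $\vec\Delta=\int\vec a\,dt\to de$ as $T\to\infty$. Put $I=\int t|\vec a|\,dt$.

The thrust directions align with $e$ in the mean, so $\int t\vec a\,dt=Ie+o(\tau)$. Propagating the burnout state ballistically back to the initial date therefore gives
$$(\vec r_0-Ie,\ \vec v_0+\vec\Delta)+o(\tau).$$
The shift in position changes $E$ by $-Ig\nu_1u^*$ and $h$ by $I\nu_2ru^*$, up to $o(\tau)$.

Let $\tilde v$ be the reduced form of $\vec v_0+\vec\Delta$, and $\hat v$ the rising velocity of the burnout orbit at the initial radius. Since $e\cdot dv=\nu_1dE+\nu_2dh$, there is a fixed vector $n$ such that

$$\hat v=\tilde v+In+o(\tau),\qquad e\cdot n=-\lambda. \tag{25}$$

**Upper bound.** Fire at full thrust in a fixed direction with $\vec\Delta=de-I_0n$. This costs $d+\lambda I_0+o(\tau)$ and gives $\hat v=v^*+o(\tau)$. As $U$ is Lipschitz near $v^*$, the rest of the plan costs $U(r,v^*)+o(\tau)$.

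Smooth its impulses by Eq. (15), with $\varepsilon$ proportional to $T^{-3/4}$. This respects the thrust bound for large $T$ and adds $O(T^{-3/2})$. Hence $V_T\le V+\lambda I_0+o(1/T)$.

**Lower bound.** Take trajectories of cost $V_T+o(1/T)$. Stop each at the date $\tau$ and continue with the plan of Theorem 1, which does not increase the cost. Count the first impulse of that plan as part of the burn.

The total cost tends to $V$. Lower semicontinuity of $U$ and uniqueness of $v^*$ force the burnout velocity to tend to $v^*$, and $S\to d$. Since $w$ and $w^*$ are positive, they also force $\vec\Delta\to de$.

Eq. (25) then gives $|\hat v-v|\le S-\lambda I+o(\tau)$. The total cost is $S+U(r,\hat v)$, which is thus at least $V+\lambda I-o(\tau)$. Before the date $\tau$, the increment cannot be delivered faster than at full thrust. So $I\ge I_0-o(\tau)$.

> **Theorem 4.** Consider a rising sub-orbital state with $u>0$, and a target with $p_f\le9R$. If $F$ has a unique minimizer, lying in $(q,\infty)$, then as $T\to\infty$
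> $$V_T=V+\frac KT+o\!\left(\frac1T\right),\qquad K=\lambda\,m_0v_e\left[d-v_e\left(1-e^{-d/v_e}\right)\right]>0. \tag{26}$$

Under these assumptions no finite thrust bound achieves $V$. A finite best level arises from the engine mass. If that mass is $\eta T$, Eq. (26) shows that any $T$ maximizing the net mass $m_0e^{-V_T/v_e}-\eta T$ satisfies
$$T\sim\sqrt{\frac{K\,m_0e^{-V/v_e}}{\eta\,v_e}}\qquad\text{as }\eta\to0.$$

## 3. Application

The target and the constants are those of [1]. The perigee and apogee altitudes are 300 km and 36000 km, with $m_0=10000$ kg and $v_e=2942$ m/s. The Earth radius is 6378.137 km and $\mu=398600.5\ \mathrm{km^3/s^2}$. Case A is the release state of [1], and Case B is a faster and flatter one. Table 1 gives rounded values of the formulas of §2.

| Variable | Case A | Case B |
|---|---|---|
| Floor altitude | 0 km | 120 km |
| Release altitude | 150 km | 220 km |
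| Velocity | 5000 m/s | 7000 m/s |
| Flight path angle $\gamma$ | 30 deg | 4 deg |
| Initial apogee altitude | 662 km | 287 km |
| $k(q)$ | $5.2\times10^{-4}$ | $6.8\times10^{-5}$ |
| $1-\cos\theta(q)$ | $2.2\times10^{-2}$ | $5.5\times10^{-4}$ |
| $1-\cos\gamma$ | $1.3\times10^{-1}$ | $2.4\times10^{-3}$ |
| $k(q_f)$ | $1.2\times10^{-2}$ | $7.8\times10^{-3}$ |
| Altitude of the optimal $y$ | 36000 km | about 1250 km |
| First pitch angle | 22.9 deg | 2.0 deg |
| Impulses (m/s) | 5282, 184 | about 1000, 30, 2173, 19 |
| Minimum cost $V$ | **5466 m/s** | **3222 m/s** |
| Final mass | **1560 kg** | **3345 kg** |

Table 1: Optimal solutions for two release states

In Case A, $k(q_f)<1-\cos\theta(q)$, so $F$ decreases up to $q_f$. Beyond $q_f$, property (c) gives
$$F'=\alpha(r,y)+\beta(r,y)\cos\theta-\kappa\,z(p_f,y).$$
This is positive because $\theta\le30$ deg and $z(p_f,y)<1.02\,z(r,y)$. The minimum is therefore

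$$V=s(r,q_f)+s(q_f,p_f)-\sqrt{u^2+\big(w+s(q_f,r)\big)^2}. \tag{27}$$

This trajectory never descends, so the value holds for any floor between the ground and the release altitude. No thrust profile delivers more than about 1560 kg, against 1422.5 to 1422.7 kg for the profiles of [1]. Approaching the bound requires a very high thrust and a restart at the final apogee, whereas the flights of [1] last less than 25 minutes.

Case B satisfies Eqs. (22) and (23). The stage climbs to about 1250 km, comes back to 120 km for its largest impulse, and sets its perigee from the final apogee. The dive saves about 14 m/s over the two-impulse plan $y=q_f$. With this floor, release altitude and target, the angle condition in Eq. (22) holds for all $\gamma$ below 7.1 deg.

## 4. Conclusion

The minimum-fuel problem of an upper stage above an altitude floor has been solved globally for vacuum flight in an inverse-square field, with unbounded thrust, restarts, free time and free orientation of the targeted ellipse. The proof rests on the convexity of the squared primer modulus in the radius, which makes any delay of an oblique optimal impulse costly.

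For the rising and falling states of §2.4, one scalar minimization gives the performance, the thrust direction and the ignition date. Under Eq. (22) the optimal plan contains a downward leg. That leg ends the flight when the targeted perigee is on the floor. When the perigee is higher, no nearly optimal trajectory can avoid it.

The value $V$ bounds the performance of every thrust profile, but it does not give the optimum within the linear or bilevel families of [1]. The exact solution at moderate thrust, with a deadline, or with a prescribed plane change or line of apsides is not obtained here.
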